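# What Buyers May See: The Price of Dominance When Simulating Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A publisher offers each of $T$ impressions to one ad exchange at a posted price, without knowing which exchanges are myopic and which are strategic. She wants regret $\widetilde O(T^\alpha)$ against the second-best exchange. She also wants each strategic exchange to have a policy, depending only on its own value distribution, that is dominant up to a total gain of $\widetilde O(T^\beta)$. For any fixed number $n\ge2$ of exchanges with independent i.i.d. values, we determine all achievable pairs $(\alpha,\beta)\in[0,1)^2$. The answer depends on what the exchanges observe. If each sees only its own offers and their times, or also who is called in each round, the region is $\alpha\ge 2/3$, $\max\{\alpha,\beta\}\ge 3/4$. If prices are public, it is $\alpha\ge2/3$, $\max\{\alpha,\beta\}\ge1-\alpha/3$. If purchase decisions are public too, it is empty. The lower bounds hold for randomized algorithms whose incentive guarantees are only in expectation.

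## 1 Introduction

A publisher who works with several ad exchanges often cannot make them bid against each other. She must send each impression to one exchange with a price, and she learns only whether the price was accepted. Nazerzadeh, Paes Leme, Rostamizadeh and Syed [15] showed that a learning algorithm can nevertheless recover the revenue of the second-best exchange, even when some exchanges are myopic and others plan ahead.

They gave two algorithms. The first explores on a fixed schedule. It has regret $\widetilde O(T^{3/4})$, and a buyer gains at most $\widetilde O(T^{3/4})$ by deviating from a simple policy, *whatever his rivals do*. The second is adaptive. Its regret is $\widetilde O(T^{2/3})$, but its bound of $\widetilde O(T^{5/6})$ on the gain holds only in equilibrium. They asked which pairs of exponents for regret and incentives are possible.

We answer this question for approximate dominance, the stronger of their two solution concepts. Dominance is what makes the second price auction attractive, since a bidder needs no model of his competitors. In a repeated sale it is also demanding, because competitors can react to what they see.

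**Our Model & Results** We use the model of [15] and make explicit what a buyer observes about the others. Suppose regret is $\widetilde O(T^\alpha)$ and the total gain from deviating is $\widetilde O(T^\beta)$, with $\alpha,\beta\in[0,1)$. For a fixed number of buyers, the achievable pairs are exactly these.

| Besides his own offers and the time, a buyer sees | Achievable $(\alpha,\beta)$ |
|---|---|
| nothing, or only who is called | $\alpha\ge\frac23$ and $\max\{\alpha,\beta\}\ge\frac34$ |
| who is called and the price | $\alpha\ge\frac23$ and $\max\{\alpha,\beta\}\ge1-\frac\alpha3$ |
| who is called, the price and the answer | none |

Thus no algorithm improves both exponents of the pair $(3/4,3/4)$ from [15], even with completely private offers. Either exponent can be improved alone. With regret $\widetilde O(T^{3/4})$ and private answers, the gain over the whole horizon can be reduced to $1$. With gain $\widetilde O(T^{3/4})$ and private prices and answers, the regret can be reduced to $\widetilde O(T^{2/3})$, which is optimal even without incentives. Publishing prices creates a trade-off along the segment from $(2/3,7/9)$ to $(3/4,3/4)$.

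The lower bounds are the main contribution. It is tempting to argue that the seller must estimate the runner-up's revenue in order to charge the winner, and that this takes many samples. That argument does not cover randomized sellers, who can sample at length on rare occasions and correct the payment in expectation.

Our obstacle is different: *a seller with low regret must leak information through her offers*. When two myopic buyers are close, one of them receives substantial traffic early. When one buyer is far ahead, the other usually receives little. A rival can therefore lower his demand slightly whenever his traffic is high. Against this rival, a buyer profits from posing as myopic, so dominance forces the seller to give high-value buyers a comparable discount. She cannot deliver that discount without attracting lower-value buyers, who would stay when it is coming and leave when it is not.

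The same argument applies to the strategic-arms model of Braverman, Mao, Schneider and Weinberg [5], with unrestricted payments and a mixture of strategic and non-strategic arms. There, regret plus gain must be $\widetilde\Omega(T^{2/3})$ (Appendix A). This is the exponent of their explore-then-commit mechanism.

**Related Work** The model, the benchmark, the aggressive policy and the idea of cutting off a buyer whose payments fall short come from [15]. Rewarding reports with free rounds at the end comes from [5]. Ben Yahmed, Calauzènes and Perchet [4] obtain regret $\widetilde O(\sqrt T)$ for strategic arms in a different model, with debt-free reports and cash bonuses. Kleinberg and Leighton [13] proved the $T^{2/3}$ lower bound for posted prices, and our hard distributions are variants of theirs.

Babaioff, Sharma and Slivkins [3] and Devanur and Kakade [6] proved that truthfulness raises regret in pay-per-click auctions. Babaioff, Kleinberg and Slivkins [2] showed that randomization and truthfulness in expectation restore the non-strategic rate for welfare. Our lower bounds allow both relaxations. Kandasamy et al. [12] prove a lower bound based on the cost of estimating VCG prices. We do not prescribe the payments.

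Rivals who react to leaked information are the standard reason why dominance is stronger than ex-post equilibrium in sequential mechanisms. Rubinstein et al. [16] use such rivals to separate the two concepts in communication complexity; see also [10] on leakage. In our setting the leak comes from the allocation itself. Our algorithms use UCB [1] and successive elimination [8]. The use of random thresholds to make two runs take the same decisions comes from replicable learning [7, 11].

## 2 Preliminaries

There are $n\ge2$ buyers and $T$ rounds. The seller commits to a possibly randomized algorithm. In round $t$ she either stays idle or offers the impression to a buyer $b_t$ at a price $p_t\in[0,1]$. The value $v_{b,t}\in[0,1]$ of buyer $b$ is drawn independently in round $t$ from a distribution $\mathbf D_b$ with mean $\mu_b$. A buyer who accepts pays $p_t$ and gains $v_{b,t}-p_t$. The seller knows neither the distributions nor which buyers are strategic, and she sees only the answers. Throughout, *utility* means expected total utility.

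### 2.1 Buyer strategies, observations and ε-dominance

A *myopic* buyer accepts when $p_t\le v_{b,t}$. A *strategic* buyer knows $\mathbf D_b$ and may use any randomized, history-dependent strategy. The *aggressive* policy accepts when $p_t\le\mu_b$.

**Definition 1 (Observation models).** Every buyer knows the round number and sees his own offers and values. With *private offers* he sees nothing else. With *public calls* he also sees who, if anyone, is called in each round. With *public prices* he also sees every price. With *public answers* he also sees every answer.

**Definition 2 (Gain).** A strategy of buyer $b$ has *gain at most $G$* if, whatever the distributions and strategies of the other buyers, no deviation raises his utility by more than $G$.

This is $\epsilon$-dominance in the sense of [15], with $\epsilon=G/T$.

### 2.2 Revenue Benchmark

Let $\rho_b=\max_p p\Pr[v_{b,t}\ge p]$ for a myopic buyer and $\rho_b=\mu_b$ for a strategic buyer. Let $\rho_{(2)}$ be the second largest of these numbers. The *regret* is $T\rho_{(2)}$ minus the expected revenue.

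**Definition 3 (Achievable pairs).** An *$(R,G)$-mechanism* is an algorithm together with a recommended strategy $\sigma_b(\mathbf D)$ for every buyer $b$ and distribution $\mathbf D$, such that:

- every recommended strategy has gain at most $G$;
- for all distributions and every mixture of myopic and strategic buyers, the regret is at most $R$ when the recommendations are followed.

A pair $(\alpha,\beta)$ is *achievable* if there are $(\widetilde O(T^\alpha),\widetilde O(T^\beta))$-mechanisms for all large $T$.

**Theorem 1.** *Fix $n\ge2$ and $(\alpha,\beta)\in[0,1)^2$.*

1. *With private offers or public calls, $(\alpha,\beta)$ is achievable if and only if $\alpha\ge2/3$ and $\max\{\alpha,\beta\}\ge3/4$.*
2. *With public prices, it is achievable if and only if $\alpha\ge2/3$ and $\max\{\alpha,\beta\}\ge1-\alpha/3$.*
3. *With public answers, it is not achievable.*

*Every achievable pair is achieved with the aggressive policy as the recommendation.*

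Theorems 2, 3 and 4 give the algorithms, and Theorem 5 gives the lower bounds. A bound on the gain of the aggressive policy carries over to less informative models, since these have fewer deviations and fewer rival strategies.

### 2.3 Confidence Bounds and Notation

We assume $T$ is large. The notation $\widetilde O$ hides powers of $\log T$ and the dependence on $n$. *With high probability* means with probability $1-O(1/T)$, so failures add $O(1)$ to the regret.

By Hoeffding's inequality [9], an average of $s$ i.i.d. variables in $[0,1]$ is within $\sqrt{2\ln T/s}$ of its mean except with probability $2T^{-4}$. We use this with union bounds over buyers, prices and $s$.

Call a buyer *obedient* if he is myopic or plays the aggressive policy. He accepts price $p$ independently with a nonincreasing probability $F_b(p)$, and $\rho_b=\max_p pF_b(p)$. Some price in the grid $P_k=\{0,1/k,\dots,1\}$ therefore earns at least $\rho_b-1/k$ per offer.

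## 3 Histograms with a Bonus

### 3.1 Bonus Histogram Algorithm

An aggressive buyer answers according to an exact threshold. Our first algorithm modifies the histogram algorithm of [15] to reward this pattern with free impressions. Set
$$k=\lceil T^{1/4}\rceil,\quad h=\lceil2k^2\ln T\rceil,\quad Q=\lceil T/k+k\sqrt{2T\ln T}\rceil,\quad B=hk+Q+1,$$
and let $T'=T-n(hk+B)$.

> **Bonus Histogram**
>
> 1. Offer each buyer in turn the prices $1,\frac{k-1}k,\dots,\frac1k$, in this order, $h$ times each. Let $\hat r_{b,p}$ be the average revenue from $b$ at price $p$.
> 2. A buyer is *clean with bid $z\in P_k$* if he accepted exactly the offers at prices at most $z$. His score is then $z$. Any other buyer's score is $(\max_p\hat r_{b,p}-1/k)^+$, rounded down to $P_k$.
> 3. The highest score wins, with ties broken by index. Let $\theta\in P_k$ be the least score with which the winner would have won. His price is $\theta$ if he is clean, and a maximizer of $\hat r_{b,p}$ otherwise.
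> 4. For $T'$ rounds, offer this price to the winner. If after $s$ such offers he has paid less than $\theta(s-Q)$ in this step, stay idle for the rest of the step. A rejection ends his clean status.
> 5. Reserve $B$ rounds for each buyer. Offer him price $0$ in them if he is still clean, and otherwise stay idle.

**Theorem 2.** *With public prices, the aggressive policy has gain at most $1$ in Bonus Histogram. When all buyers are obedient, the regret is $\widetilde O(T^{3/4})$.*

### 3.2 Proof of Regret in Theorem 2

With high probability all acceptance frequencies in Step 1 are within $1/k$ of their means. Each score is then at least $\rho_b-4/k$, so $\theta\ge\rho_{(2)}-4/k$. If $\theta=0$ we are done, so suppose $\theta\ge1/k$.

A clean winner accepts $\theta$ with probability at least $1-1/k$. Any other winner pays at least his score per offer in expectation, and his score is at least $\theta$. In both cases, with high probability, his payment after every number $s$ of offers is at least
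$$\theta s(1-1/k)-\sqrt{2T\ln T}\ \ge\ \theta(s-Q).$$
So Step 4 runs to its end and earns at least $\theta(T'-Q)\ge T\rho_{(2)}-\widetilde O(T^{3/4})$. ∎

### 3.3 Proof of ε-dominance in Theorem 2

Fix a buyer $b$ with mean $\mu$ and arbitrary rivals. Let $\theta_b\in P_k$ be the least score with which $b$ wins, or $1+1/k$ if there is none. The offers in Step 1 are fixed and $b$'s answers are private, so $\theta_b$ does not depend on his strategy or values. For $z\in P_k$ put
$$W(z)=h\sum_{p\in P_k,\ 0<p\le z}(\mu-p)+T'(\mu-\theta_b)\mathbf 1\{z\ge\theta_b\}.$$
Both terms are maximized at $z^*=\lfloor k\mu\rfloor/k$, and $W(z^*)\ge T'(\mu-\theta_b)^+$. The aggressive policy has utility $\mathbb E[W(z^*)]+\mu B$.

Now take any strategy. Call an offer to $b$ *credited* if it is made in Step 1 after his first acceptance, or in Step 4 or 5. He accepts at most one uncredited offer. Whether an offer is credited is determined before its value is drawn. Hence his utility is at most $1+\mathbb E[V]$, where $V$ is $\mu$ times the number of credited offers, minus all his payments.

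**Case 1** He ends clean, with bid $z$. Then $V\le W(z)+\mu B\le W(z^*)+\mu B$.

**Case 2** He does not end clean. If he receives $s$ offers in Step 4, he pays at least $\theta_b(s-Q-1)^+$. Therefore
$$V\le\mu hk+\mu(Q+1)+T'(\mu-\theta_b)^+\le W(z^*)+\mu B.$$

So the gain is at most $1$. ∎

Obedient rivals ignore what they observe. The same proof therefore shows that aggressive play is a $1/T$-equilibrium even with public answers.

## 4 Clamped UCB Auctions

For regret below $T^{3/4}$ we first compute rough scores, and then continue learning while we sell.

### 4.1 The Final Sale

*Clamped UCB* takes a set of buyers, a grid $P_k$, a floor and a cap. Its arms are the buyer-price pairs. An arm with $s$ pulls and average revenue $\hat r$ has index $\min\{\text{cap},\ \hat r+\sqrt{2\ln T/s}\}$. An unpulled arm has index equal to the cap. The algorithm pulls an arm of largest index, breaking ties toward the lowest price. It stops for good if that index is below the floor.

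Suppose an arm is pulled $s$ times and its index at the last pull is at least $x$, where $x\le1$. Then it has earned at least $xs-1-\sqrt{2s\ln T}$. By Cauchy–Schwarz, if $a$ arms are pulled $t$ times in total, always with index at least $x$, they earn at least
$$xt-a-\sqrt{2at\ln T}.\tag{1}$$
This holds however the buyers behave.

> **Final Sale**, given $\delta\ge T^{-1/3}$ and scores $s_b\in[0,1]$ for at least two participants
>
> 1. Let $\theta$ be the second highest score. A *contender* is a participant whose score is within $4\delta$ of the highest.
> 2. For the remaining $T'$ rounds, run Clamped UCB on the contenders with $k=\lceil T^{1/3}\rceil$, floor $\theta-2\delta$ and cap $\theta+\delta$.

**Lemma 1.** *Condition on the history before the Final Sale, and let $\theta_b$ be the highest score of a participant other than $b$. In the Final Sale:*

*(a) Under any strategy, a participant $b$ has utility at most $T(\mu_b-\theta_b)^++\widetilde O(\delta T)$. It is zero if he is not a contender.*

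*(b) An aggressive participant with $|s_b-\mu_b|\le\delta$ has utility at least $T'(\mu_b-\theta_b)^+-5\delta T$.*

*(c) Suppose the participants are obedient, include two buyers with the largest $\rho_b$, and all satisfy $|s_b-\rho_b|\le\delta$. Then the expected revenue is at least $T'\rho_{(2)}-\widetilde O(T^{2/3})$.*

*Proof.* (a) A non-contender receives no offers. For a contender, $\theta\ge\min\{s_b,\theta_b\}\ge\theta_b-4\delta$, so the floor is at least $\theta_b-6\delta$. Each offer brings him expected value at most $\mu_b$. Apply (1) to his arms.

(b) An aggressive buyer has nonnegative utility, so assume $\mu_b>\theta_b+5\delta$. Then $b$ is the only contender and $\theta=\theta_b$. The least grid price $p\ge\theta+\delta$ satisfies $p\le\theta+2\delta<\mu_b$. He always accepts it, so its index always equals the cap. Hence he buys in all $T'$ rounds at prices at most $p$.

(c) The best buyer is a contender, and $|\theta-\rho_{(2)}|\le\delta$. So the cap is at least $\rho_{(2)}$ and the floor is at most $\rho_{(2)}-1/k$. With high probability the best arm always has index at least $\rho_{(2)}-1/k$. Then the sale never stops, and (1) applies with $x=\rho_{(2)}-1/k$. ∎

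### 4.2 Public Prices

**Theorem 3.** *With public prices, for every $\alpha\in[2/3,3/4]$ there is an $(\widetilde O(T^\alpha),\widetilde O(T^{1-\alpha/3}))$-mechanism that recommends the aggressive policy.*

*Proof.* Let $\delta=T^{-\alpha/3}$. Run Step 1 of Bonus Histogram with $k=\lceil2/\delta\rceil$ and $h=\lceil2k^2\ln T\rceil$, which takes $\widetilde O(T^\alpha)$ rounds. Then run the Final Sale on all buyers with scores $s_b=\max_p\hat r_{b,p}$.

An obedient buyer has $|s_b-\rho_b|\le\delta$ with high probability, and an aggressive buyer has this surely. Lemma 1(c) bounds the regret. As in Section 3.3, $\theta_b$ does not depend on $b$'s strategy. Parts (a) and (b) then bound the gain by $\widetilde O(T^\alpha+\delta T)=\widetilde O(T^{1-\alpha/3})$. ∎

### 4.3 Public Calls

To compute scores of accuracy $T^{-1/4}$ with small regret, we must drop weak buyers early. A buyer could then signal to his rivals by influencing when someone is dropped. Random margins make such influence unlikely for any buyer who can still win.

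Let $q=\lceil\frac14\log_2T\rceil$, $\Delta_\ell=2^{-\ell}$, $\delta=\Delta_q$ and $M_\ell=4\Delta_\ell^2/\delta$. Let $h_\ell=\lceil C\Delta_\ell^{-3}\ln T\rceil$ for a large absolute constant $C$.

> **Random Margin Auction**
>
> Initially all buyers are live, with score $s_b(0)=1/2$. In phase $\ell=1,\dots,q$:
>
> 1. For each live buyer in index order, run a fresh Clamped UCB on him alone for $h_\ell$ rounds, with $k=\lceil12/\Delta_\ell\rceil$, floor $0$ and cap $1$.
> 2. Let $s_b(\ell)$ be his average revenue in that run, projected onto $[s_b(\ell-1)-\Delta_\ell,\ s_b(\ell-1)+\Delta_\ell]$.
> 3. Draw a margin uniformly from $[M_\ell,2M_\ell]$. Drop every buyer whose score is below the second highest live score by more than the margin.
>
> Run the Final Sale on the live buyers with scores $s_b(q)$.

**Theorem 4.** *With public calls, the aggressive policy has gain $\widetilde O(T^{3/4})$ in the Random Margin Auction. When all buyers are obedient, the regret is $\widetilde O(T^{2/3})$.*

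**Regret analysis.** By (1), an obedient buyer's average revenue in phase $\ell$ is at least $\rho_b-\Delta_\ell/3$ with high probability. By Azuma's inequality it is at most $\rho_b+\Delta_\ell/3$ with high probability. For an aggressive buyer both bounds hold surely. When they hold in every phase, the projection has no effect, and
$$|s_b(\ell)-\rho_b|\le\Delta_\ell/3.\tag{2}$$

Assume (2) for all live buyers. Since $M_\ell\ge4\Delta_\ell$, the two best buyers are never dropped. A buyer live in phase $\ell\ge2$ has $\rho_b\ge\rho_{(2)}-2M_{\ell-1}-\Delta_{\ell-1}$. So phase $\ell$ has regret
$$O(nh_\ell M_\ell)=\widetilde O\big(1/(\delta\Delta_\ell)\big)=\widetilde O(\sqrt T).$$
Phase 1 lasts $O(n\log T)$ rounds, and Lemma 1(c) covers the Final Sale.

**Dominance analysis.** Fix a buyer $b$ with mean $\mu$ and arbitrary rivals. The phases last $\widetilde O(T^{3/4})$ rounds in total, so it suffices to compare utilities in the Final Sale.

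*A reference run.* Consider a second run of the phases, with the same margins and the same values and coins for the rivals, in which $b$'s score is always $+\infty$. The rivals see only when $b$ is called, so their scores in this run do not depend on his strategy.

Let $\theta(\ell)$ and $\theta^\circ(\ell)$ be the highest phase-$\ell$ score of a rival in the real run and in the reference run. The best rival survives each phase, and scores move by at most $\Delta_\ell$ in phase $\ell$. Hence
$$|\theta(q)-\theta(\ell)|\le\Delta_\ell-\delta,\qquad|\theta^\circ(q)-\theta^\circ(\ell)|\le\Delta_\ell-\delta.\tag{3}$$

Say that the runs *agree at $\ell$* if they have the same live set at the start of each of the phases $1,\dots,\ell$. The rivals then have the same observations and scores through phase $\ell$, so $\theta(\ell)=\theta^\circ(\ell)$.

Say that $b$ is *behind at $\ell$* if he takes part in phase $\ell$ and $s_b(\ell)<\theta(\ell)-4\Delta_\ell$. He can be dropped only when he is behind. If he is behind at $\ell$ and reaches the Final Sale, he trails by more than $4\Delta_\ell-2(\Delta_\ell-\delta)\ge4\delta$. So a buyer who is ever behind is not a contender.

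*Splits are rare.* A *split* occurs at $\ell$ if the runs agree at $\ell$, $b$ is not behind at $\ell$, and the runs drop different buyers in phase $\ell$. Under the first two conditions, the second highest scores in the two runs differ by at most $4\Delta_\ell$. The margin is drawn after the scores are fixed. A split at $\ell$ therefore has probability at most $4n\Delta_\ell/M_\ell=n\delta/\Delta_\ell$.

There is at most one split. Let $D=2\Delta_\ell$ if it occurs at $\ell$, and $D=0$ if there is none. Then $\mathbb E[D]\le2nq\delta$. Considering the last phase at which the runs agree, we are in one of two cases.

**Case 1** A split occurs, or the runs agree at $q$. By (3), $|\theta(q)-\theta^\circ(q)|\le D$.

**Case 2** For some $\ell$, the runs agree at $\ell$ and $b$ is behind at $\ell$. Then $b$ is not a contender.

By Lemma 1(a), every strategy therefore has utility at most
$$T\,\mathbb E[(\mu-\theta^\circ(q))^+]+T\,\mathbb E[D]+\widetilde O(\delta T).$$

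Now let $b$ be aggressive. If he is behind at $\ell$, then (2) gives $\mu<\theta(\ell)-3\Delta_\ell$. In Case 2, (3) then gives $(\mu-\theta^\circ(q))^+=0$. In Case 1, either he reaches the Final Sale and Lemma 1(b) applies, or he was dropped and (3) gives $\mu<\theta(q)$. So his utility is at least
$$(T-\widetilde O(T^{3/4}))\,\mathbb E[(\mu-\theta^\circ(q))^+]-T\,\mathbb E[D]-5\delta T.$$
The two bounds differ by $\widetilde O(T^{3/4})$. ∎

## 5 Lower Bounds

**Theorem 5.** *For $n\ge2$, every $(R,G)$-mechanism satisfies the following.*

1. *In each of the four observation models, $R=\Omega(T^{2/3})$ and $R+G=\Omega(T^{3/4}/\log^2T)$.*
2. *With public prices, $R+G=\Omega(TR^{-1/3}/\log^2T)$.*
3. *With public answers, $R+G=\Omega(T)$.*

Fix an $(R,G)$-mechanism. All buyers except the first two are myopic with value $0$. The constants in this section are absolute. The *transcript* is the sequence of offers and answers.

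### 5.1 Hard Distributions

We describe a myopic buyer by his demand curve $F(p)=\Pr[v\ge p]$. Let $m=600$ and $w=1/(12m)$. For $i\in[m]$, put $a_i=\frac13+(2i-1)w$. The *bands* $J_i=(a_i-w,a_i+w]$ partition $(\frac13,\frac12]$. Define
$$F_i(p)=\begin{cases}1/(4a_i)&0<p\le a_i,\\ 1/(4p)&a_i<p\le a_i+w,\\ 0&p>a_i+w.\end{cases}$$
The best revenue under $F_i$ is $1/4$. Prices outside $J_i$ earn at most $1/4-w/2$.

For $0<\delta\le w/4$, let $K=\lfloor w/(2\delta)\rfloor\ge w/(4\delta)$ and $x_k=a_i(1+4\delta)^k$. The cells $(x_{k-1},x_k]$, $k\in[K]$, have length at most $2\delta$ and lie in $(a_i,a_i+w]$. The $k$-th *$\delta$-bump* of $F_i$ equals $1/(4x_{k-1})$ on the $k$-th cell and equals $F_i$ elsewhere. Its best revenue is $1/4+\delta$. A *random bump* draws $k$ uniformly, once.

We call the curves $F_i$ and their bumps *hard*. At positive prices their nonzero values lie in $[1/2,3/4]$.

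**Lemma 2.** *Fix the strategies of all buyers but one. Let $\nu$ be a stopping time of the transcript by which that buyer has always received at most $N$ offers in $J_i$. Changing his curve from $F_i$ to a random $\delta$-bump changes the law of the transcript up to $\nu$ by at most $\sqrt{96N\delta^3/w}$ in total variation.*

*Proof.* On its cell, a bump differs from $F_i$ by at most $3\delta$. So one answer there contributes at most $(3\delta)^2/(3/16)=48\delta^2$ to the Kullback–Leibler divergence. By the chain rule, the divergence from the law under $F_i$ to the law under bump $k$ is at most $48\delta^2$ times the expected number of offers in cell $k$ under $F_i$. Its average over $k$ is at most $48\delta^2N/K$. Apply convexity and Pinsker's inequality. ∎

This computation also gives the bound $R=\Omega(T^{2/3})$ of [13]. Give both buyers the curve $F_1$, and choose a cell that receives at most $T/K$ offers in expectation. Now give both buyers that bump. If $\delta$ is a small constant times $T^{-1/3}$, the total variation distance is at most $1/4$ and $K\ge4$. So the cell receives at most $T/2$ offers in expectation, and the regret is at least $\delta T/2$.

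From now on, let
$$\Gamma=R+2G,\qquad L=\lceil\log_2(T/\Gamma)\rceil.$$
We may assume $\Gamma\le T/2$, since otherwise Theorem 5 holds. Thus $1\le L=O(\log T)$ and $2^{-L}T\le\Gamma$.

A strategic buyer of *type* $z\in[0,1/2]$ has value $2z\xi_t$, where the $\xi_t$ are fair bits. His mean is $z$. A positive type can *imitate* any hard curve $F$. If $F(p)=0$ he rejects. Otherwise he accepts when $\xi_t=1$, and accepts with probability $2F(p)-1$ when $\xi_t=0$. Each offer with $F(p)>0$ then gives him expected utility $z-pF(p)$.

Call the two buyers $b$ and $c$, in either order, and fix the behavior of $c$. When $b$ has type $z$ and follows his recommendation, let $P(z)$ be his expected payment. Let $X(z)$ be twice his expected number of purchases with $\xi_t=1$. Note that $X(z)$ is at most his expected number of offers. His utility is $U(z)=zX(z)-P(z)$. He could reject everything, or follow the recommendation for another type $z'>0$. Hence
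$$U(z)\ge-G,\qquad U(z)\ge U(z')+(z-z')X(z')-G.\tag{4}$$

### 5.2 Myopic Rivals

We first show that, against a myopic rival, the mechanism must allocate almost efficiently. We use the following accounting bound, which holds round by round:
$$\text{expected revenue}+\text{utilities of the strategic buyers}\ \le\ T\max_{b'}\rho_{b'}.\tag{5}$$

**Lemma 3.** *Let $c$ be myopic with a hard curve of best revenue $\rho$, and let $\rho<z\le1/2$. Let $b$ be either myopic with $\rho_b=z$, or of type $z$ and following his recommendation. Then $b$ pays at least $\rho T-\Gamma/(z-\rho)$ in expectation.*

*Proof.* Replace $c$ by a strategic buyer of type $z$. The revenue is now at least $zT-R$. By (4) and (5), the recommendation gives $c$ utility at most $R+G$. So imitating the hard curve $F$ gives him at most $\Gamma$.

Imitation earns at least $z-\rho$ for each offer with $F(p)>0$, and it reproduces the law of the original transcript. In the original instance, $c$ therefore pays at most $\rho\Gamma/(z-\rho)$. The revenue there is at least $\rho T-R$, and $R+\rho\Gamma/(z-\rho)\le\Gamma/(z-\rho)$. ∎

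**Lemma 4.** *Let $c$ be myopic with a hard curve of best revenue $\rho$. Then:*

*(a) $U(\rho)\le R$, and $(\rho-z)X(z)\le\Gamma$ for $0<z<\rho$;*

*(b) $(z-\rho)(T-X(z))=O(\Gamma L)$ for $\rho<z\le1/2$.*

*Proof.* (a) The first bound follows from (5) and the regret guarantee. By (4), $U(\rho)\ge(\rho-z)X(z)-2G$, which gives the second.

(b) Let $z_l=\rho+2^{l-L}(z-\rho)$ for $0\le l\le L$. Substituting $X(z_l)=(U(z_l)+P(z_l))/z_l$ in (4) gives
$$\frac{U(z_{l+1})}{z_{l+1}}\ge\frac{U(z_l)}{z_l}+\Big(\frac1{z_l}-\frac1{z_{l+1}}\Big)P(z_l)-4G.$$
The factor in parentheses is at most $16(z_l-\rho)$. Summing over $l$ and using Lemma 3,
$$\frac{U(z)}z\ge\rho T\Big(\frac1{z_0}-\frac1z\Big)-O(\Gamma L).$$
Since $\rho T/z_0\ge T-\Gamma$, we obtain $U(z)\ge(z-\rho)T-O(\Gamma L)$. On the other hand, (4) and part (a) give $U(z)\le(z-\rho)X(z)+\Gamma$. ∎

By averaging over the cell, both lemmas also hold for random bumps.

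### 5.3 A Rival Who Switches

The next definition describes an event that $c$ can detect, which is common when $b$ is a close competitor and rare when $b$ is far ahead.

**Definition 4 (Signal).** A *$(\tau,N)$-signal* consists of an ordering $(b,c)$ of the two buyers, indices $i,j\in[m]$, a stopping time $\nu\le\tau\le T$ of the transcript, and events $S\subseteq A$ determined by the transcript up to $\nu$, such that:

- **(S1)** up to $\nu$, buyer $b$ receives at most $N$ offers in $J_i$ and $c$ at most $N$ in $J_j$;
- **(S2)** $c$ can tell when round $\nu$ ends and whether $S$ holds, and $b$ can tell by the end of round $\tau$ whether $A$ holds;
- **(S3)** $\Pr[S]\ge1/5$ when $b$ and $c$ are myopic with curves $F_i$ and $F_j$;
- **(S4)** $\Pr[A]\le1/100$ when $b$ has type $1/2$ and follows his recommendation, and $c$ is myopic with curve $F_j$.

**Lemma 5.** *If a $(\tau,N)$-signal exists with $N\ge1$, then $TN^{-1/3}=O(\Gamma L^2+\tau)$.*

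*Proof.* Let $\delta$ be a small constant times $N^{-1/3}$, so that $\delta\le w/4$ and the bound in Lemma 2 is at most $0.01$. Put $\rho'=1/4+\delta$. Consider three behaviors of $c$.

- **Rival $0$** follows $F_j$.
- **Rival $1$** follows a random $\delta$-bump of $F_j$.
- **Rival $*$** starts as rival $1$. After round $\nu$ he computes the likelihood ratio $\Lambda$ of his own answers so far, given his prices, under rival $1$ (averaged over the cell) against rival $0$. If $S$ holds and $\Lambda\le2$, he switches to $F_j$ for good.

By (S2), rival $*$ is a legal strategy. Subscripts will indicate the rival.

Fix a strategy of $b$, and consider the joint law of the transcript and of $b$'s bits and coins. Up to $\nu$, the density of $\Pr_1$ with respect to $\Pr_0$ is $\Lambda$. Consequently,
$$d\Pr\nolimits_*=\Lambda\,d\Pr\nolimits_0\ \text{ on }S\cap\{\Lambda\le2\},\qquad \Pr\nolimits_*=\Pr\nolimits_1\ \text{ elsewhere}.\tag{6}$$
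In particular, $\Pr_*\le2\Pr_0+\Pr_1$. We will bound $U_*(1/2)$ from both sides.

**Step 1: the allocation remains almost efficient.** Both $X$ and $T-X$ are expectations of nonnegative variables. Indeed, $T-X$ is twice the expected number of rounds with $\xi_t=1$ in which $b$ does not buy. Hence (6) and Lemma 4 give
$$(\tfrac14-z)X_*(z)\le3\Gamma\quad(0<z<\tfrac14),\qquad(z-\rho')(T-X_*(z))=O(\Gamma L)\quad(\rho'<z\le\tfrac12).$$

First take $z_l=(1-2^{-l})/4$ for $0\le l\le L$. Since $z_{l+1}-z_l=1/4-z_{l+1}$, inequality (4) gives $U_*(z_{l+1})\le U_*(z_l)+O(\Gamma)$. The final step from $z_L$ to $1/4$ costs at most $2^{-L}T+G$. As $U_*(0)\le0$, we get
$$U_*(1/4)\le O(\Gamma L).\tag{7}$$

Next take $z_l=\rho'+2^{l-L}(1/2-\rho')$. By (4), $U_*(z_0)\ge U_*(\rho')-G$. Since $z_{l+1}-z_l=z_l-\rho'$, we also have $U_*(z_{l+1})\ge U_*(z_l)+(z_{l+1}-z_l)T-O(\Gamma L)$. Summing, and using $(z_0-\rho')T\le\Gamma$,
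$$U_*(1/2)\ge U_*(\rho')+(1/2-\rho')T-O(\Gamma L^2).\tag{8}$$

**Step 2: type $\rho'$ can provoke the switch.** Let him imitate a random $(\delta/2)$-bump of $F_i$. Let $Y$ count his offers at prices at most $a_i+w$. Each gives him expected utility at least $\delta/2$.

Against rival $0$, Lemma 3 gives $(1/4+\delta/2)\mathbb E_0[Y]\ge T/4-2\Gamma/\delta$. Thus
$$\mathbb E_0[T-Y]\le2\delta T+8\Gamma/\delta.$$
By (S3) and Lemma 2 applied to $b$, we have $\Pr_0[S]\ge0.19$. By Lemma 2 applied to $c$, we have $\mathbb E_0|\Lambda-1|\le0.02$. By Markov's inequality, the event $S'=S\cap\{1/2\le\Lambda\le2\}$ has $\Pr_0[S']\ge0.15$. Now (6) gives
$$\mathbb E_*[Y]\ge\tfrac12\mathbb E_0[Y\mathbf 1_{S'}]\ge\tfrac12\big(0.15T-2\delta T-8\Gamma/\delta\big)\ge0.07T-4\Gamma/\delta.$$
His recommendation is at most $G$ worse than this deviation, so $U_*(\rho')\ge0.035\,\delta T-O(\Gamma)$. With (8),
$$U_*(1/2)\ge(1/2-\rho')T+0.035\,\delta T-O(\Gamma L^2).\tag{9}$$

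**Step 3: lower types can walk away.** Let $b$ follow the recommendation for type $1/2$. Let $\hat X$ and $\hat P$ be the random variables whose means are $X(1/2)$ and $P(1/2)$. Let $H$ be either $A$ or its complement $A^c$.

By (S2), a type $z>0$ can follow this recommendation through round $\tau$, continue with it if $H$ holds, and otherwise reject all further offers. He loses at most $\tau$ when $H$ fails. So against each rival,
$$\mathbb E[(z\hat X-\hat P)\mathbf 1_H]\le U(z)+G+\tau.$$
The bits after round $\tau$ are independent of $H$, so $\mathbb E[\hat X\mathbf 1_H]\le T\Pr[H]+\tau$. Therefore
$$\mathbb E[(\tfrac12\hat X-\hat P)\mathbf 1_H]\le(\tfrac12-z)T\Pr[H]+U(z)+G+2\tau.\tag{10}$$

We apply (10) twice.

- Take rival $*$, $H=A$ and $z=1/4$. Here (7) bounds $U_*(z)$.
- Take rival $1$, $H=A^c$ and $z=\rho'$. Here Lemma 4(a) bounds $U_1(z)$.

Since $S\subseteq A$, the laws $\Pr_*$ and $\Pr_1$ coincide on $A^c$. The two left-hand sides therefore sum to $U_*(1/2)$. Moreover, $\Pr_*[A]=\Pr_1[A]\le0.02$ by (S4) and Lemma 2. We obtain
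$$U_*(1/2)\le(1/2-\rho')T+0.02\,\delta T+O(\Gamma L+\tau).\tag{11}$$

Comparing (9) and (11) gives $\delta T=O(\Gamma L^2+\tau)$. ∎

### 5.4 Proof of Theorem 5

It remains to find a signal in each model. Suppose both buyers are myopic with curves among $F_1,\dots,F_m$. Call a round *on target* if one of them is offered a price in his own band.

No round earns more than $1/4$ in expectation, and a round off target earns at most $1/4-w/2$. So at most $2R/w$ rounds are off target in expectation. By Markov's inequality, whenever $12R/w\le\tau\le T$:

> (★) With probability at least $1/2$, some buyer receives at least $\tau/3$ on-target offers in the first $\tau$ rounds.

In each case below, if the chosen $\tau$ exceeds $T$, the claimed bound holds directly.

**Any observation model.** Let $i=j=1$ and $\nu=N=\tau=\lceil C\Gamma L\rceil$, for a large constant $C$. By (★), one of the buyers receives at least $\tau/3$ of the first $\tau$ rounds with probability at least $1/4$. Call him $c$, and call this event $S$.

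Let $A\supseteq S$ be the event that $b$ receives at most $2\tau/3$ of these rounds. Each buyer can count his own offers, so (S1)–(S3) hold. In the situation of (S4), Markov's inequality and Lemma 4(b) give
$$\Pr[A]\le\frac{3(T-X(1/2))}\tau\le\frac1{100}$$
when $C$ is large. Lemma 5 yields $T(\Gamma L)^{-1/3}=O(\Gamma L^2)$. Hence $\Gamma=\Omega(T^{3/4}/L^{7/4})$, which completes part 1.

**Public prices.** Let $\nu=N=\tau=\lceil12R/w\rceil$. For each of the $m^2$ pairs of curves, (★) lets us designate a buyer who, with probability at least $1/4$, receives at least $\tau/3$ on-target offers by round $\tau$.

Some buyer $b$ is designated for at least half of the pairs. So there are a curve $F_j$ for $c$ and a set $I$ of at least $m/2=300$ indices such that $b$ is designated whenever his curve is $F_i$ with $i\in I$.

Let $S_i$ be the event that $b$ receives at least $\tau/3$ offers in $J_i$ by round $\tau$. It is visible to both buyers. At most three of these events can hold together. In the situation of (S4), which does not depend on $i$, some $i\in I$ therefore has $\Pr[S_i]\le3/300$.

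Taking $S=A=S_i$ gives a signal. Lemma 5 yields $TR^{-1/3}=O(\Gamma L^2)$, which proves part 2.

**Public answers.** Let $N$ be a constant with $2me^{-w^2N/18}\le1/20$, and let $\tau=\max\{\lceil12R/w\rceil,3N\}$. For a given pair of curves, say that a buyer is *first* if he receives his $N$-th on-target offer by round $\tau$, and before the other buyer does. By (★), one of the buyers is first with probability at least $1/4$. Designate him, and choose $b$, $j$ and $I$ as above.

For $i\in I$, let $\nu_i$ be the first round at which $b$ has received $N$ offers in $J_i$ or $c$ has received $N$ offers in $J_j$, truncated at $\tau$.

Say that $b$ *passes test $(i,g)$* if, over his first $N$ offers in $J_g$, his number of acceptances is within $wN/3$ of the sum of the probabilities $F_i(p)$. Let $S_i$ be the event that:

- $b$ is first for the pair $(F_i,F_j)$, and
- he passes test $(i,g)$ for every band $J_g$ in which he has received $N$ offers by round $\nu_i$.

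Both $\nu_i$ and $S_i$ are publicly observable. When the buyers follow $F_i$ and $F_j$, Azuma's inequality gives $\Pr[S_i]\ge1/4-1/20=1/5$.

We claim that the events $S_i$ are disjoint. Suppose $S_i$ and $S_{i'}$ both hold, with $i\ne i'$ and $\nu_i\le\nu_{i'}$. Then $b$ passes both $(i,i)$ and $(i',i)$. But $F_i-F_{i'}\ge w$ throughout $J_i$. For $i'<i$ this is because $F_{i'}$ vanishes there. For $i'>i$ the difference is at least
$$\frac1{4(a_i+w)}-\frac1{4(a_i+2w)}\ge w.$$
So the two sums differ by at least $wN$, and $b$ cannot pass both tests.

In the situation of (S4), some $i\in I$ therefore has $\Pr[S_i]\le1/300$. Taking $\nu=\nu_i$ and $S=A=S_i$ gives a signal with constant $N$. Lemma 5 yields $T/\Gamma=O(\lceil\log_2(T/\Gamma)\rceil^2)$. Hence $T/\Gamma=O(1)$, which proves part 3. ∎

## 6 Discussion and Future Directions

A publisher who wants dominant strategies must choose her disclosure policy together with her learning algorithm. At the level of exponents, announcing who is called costs nothing. Announcing prices matters exactly when she wants regret below $T^{3/4}$. Announcing answers rules out having both sublinear regret and sublinear gain, although Section 3.3 still gives a $1/T$-equilibrium with regret $\widetilde O(T^{3/4})$.

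Our characterization is for dominance. Apart from the bound $R=\Omega(T^{2/3})$, the lower bounds use a reactive rival, so they do not constrain approximate equilibria. We have also not optimized the dependence on $n$ or the logarithmic factors. Finally, Theorem 2 leaves a gain of one impression. We do not know whether exact dominance is compatible with sublinear regret when buyers can only accept or reject.

## References

[1] P. Auer, N. Cesa-Bianchi, and P. Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

[2] M. Babaioff, R. Kleinberg, and A. Slivkins. 2010. Truthful mechanisms with implicit payment computation. In *EC*.

[3] M. Babaioff, Y. Sharma, and A. Slivkins. 2009. Characterizing truthful multi-armed bandit mechanisms. In *EC*.

[4] A. Ben Yahmed, C. Calauzènes, and V. Perchet. 2024. Strategic multi-armed bandit problems under debt-free reporting. In *NeurIPS*. arXiv:2501.16018.

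[5] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. 2019. Multi-armed bandit problems with strategic arms. In *COLT*. arXiv:1706.09060.

[6] N. Devanur and S. Kakade. 2009. The price of truthfulness for pay-per-click auctions. In *EC*.

[7] H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, and G. Velegkas. 2023. Replicable bandits. In *ICLR*.

[8] E. Even-Dar, S. Mannor, and Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

[9] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

[10] S. Häfner, M. Pycia, and H. Zeng. 2025. Mechanism design with information leakage. arXiv:2511.00715.

[11] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. 2022. Reproducibility in learning. In *STOC*.

[12] K. Kandasamy, J. Gonzalez, M. Jordan, and I. Stoica. 2023. VCG mechanism design with unknown agent values under stochastic bandit feedback. *JMLR* 24.

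[13] R. Kleinberg and T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*.

[14] R. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research* 6.

[15] H. Nazerzadeh, R. Paes Leme, A. Rostamizadeh, and U. Syed. 2016. Where to sell: Simulating auctions from learning algorithms. In *EC*.

[16] A. Rubinstein, R. Saxena, C. Thomas, S. M. Weinberg, and J. Zhao. 2021. Exponential communication separations between notions of selfishness. In *STOC*. arXiv:2012.14898.

## A Strategic Arms

In the model of [5], a pulled arm privately receives a reward $v\in[0,1]$ drawn from its distribution. It passes an amount $x$ to the principal and keeps $v-x$. A non-strategic arm passes $x=v$. With unrestricted payments, a strategic arm may pass any $x\in[0,1]$. In the tacit observation model, every arm sees which arm is pulled.

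Define $(R,G)$-mechanisms as in Definition 3, with regret measured against the second largest mean. In particular, a recommendation depends only on the arm's own distribution.

**Theorem 6.** *In the tacit model with unrestricted payments and at least two arms, every $(R,G)$-mechanism for arbitrary mixtures of strategic and non-strategic arms has $R+G=\Omega(T^{2/3}/\log^2T)$.*

*Proof.* We may assume $R\ge1$. The chains of inequalities in Section 5 are discrete forms of Myerson's envelope argument [14], and they use only that utility is linear in the type. We make the following substitutions.

- All arms but two are non-strategic with reward $0$.
- Type $z$ has constant reward $z$. Both $\hat X$ and $Y$ count the pulls of $b$.
- Each $F_i$ becomes a non-strategic Bernoulli$(1/4)$ arm. A $\delta$-bump becomes a Bernoulli$(1/4+\delta)$ arm.
- A type imitates such an arm by passing independent Bernoulli payments. Rejecting becomes passing $0$.
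- Every pull of one of the two arms counts as an on-target offer.

Inequalities (4) and (5) still hold, and imitating an arm of mean $\rho$ earns $z-\rho$ per pull. Passing $0$ gives nonnegative utility, and $0\le\hat X\le T$. These are the properties used in Lemmas 3 and 4 and in Steps 1–3 of Lemma 5. A round off target earns nothing, so (★) also holds.

Only Lemma 2 changes. Each pull now contributes at most $\delta^2/(3/16)\le6\delta^2$ to the divergence, so the total variation bound becomes $\sqrt{3N\delta^2}$. In Lemma 5 we therefore take $\delta$ to be a small constant times $N^{-1/2}$, and obtain $TN^{-1/2}=O(\Gamma L^2+\tau)$.

The first signal of Section 5.4 has $N=\tau=\Theta(\Gamma L)$. Hence $T(\Gamma L)^{-1/2}=O(\Gamma L^2)$, which gives $\Gamma=\Omega(T^{2/3}/L^{5/3})$. ∎
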